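# A PAC-Bayesian $\mathcal C$-Bound with Optimal Fast Rates for Unbounded Voters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roy et al. [2016] bound the risk of a majority vote by its empirical $\mathcal C$-bound, corrected by terms of order $\sqrt{\mathrm{KL}/m}$, provided that the voters take values in $[-1,1]$. We remove this condition and obtain fast rates. Our bound depends on the distribution, over the inputs, of the variance of the voters' outputs. It needs no moment assumption on this distribution, and it gives the worst-case risk up to a universal factor for *every* such distribution. When the variance has a moment of order $q\neq1$, we also determine the optimal excess of the risk over the empirical $\mathcal C$-bound. For a small $\mathcal C$-bound, this excess decays as $(\mathrm{KL}/m)^{q/(q+1)}$.

## 1 INTRODUCTION

Boosting methods and kernel machines predict with the sign of a weighted average of real-valued functions. The $\mathcal C$-bound [Lacasse et al., 2006] controls the risk of such a vote by the first two moments of its margin. Roy et al. [2016] minimize its empirical version by column generation, and justify their algorithm, CqBoost, with a PAC-Bayesian theorem.

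That theorem has two limitations. First, it requires bounded voters. This excludes linear functions with Gaussian weights, one of the voter sets proposed for CqBoost. Second, it estimates the two moments separately, so its correction stays of order $\sqrt{\mathrm{KL}/m}$ even when the empirical $\mathcal C$-bound is zero. Later second-order bounds [Masegosa et al., 2020, Wu et al., 2021] and tight margin bounds [Larsen and Schalburg, 2025] also assume bounded voters. Meir and Zhang [2003] allow unbounded ones, at the slow rate.

In this work, we find the rate that holds for unbounded voters. It is governed by the number of voters that must be polled to locate the margin on most inputs. The proof uses the room between the zero-one loss and the parabola behind the $\mathcal C$-bound: once the margin is roughly located, an *affine* function fits between the two, and PAC-Bayesian theory handles affine functions directly.

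Section 2 recalls the $\mathcal C$-bound and the theorem to be improved. Section 3 states the new guarantees, Section 4 proves them, and Section 5 gives the lower bounds. Section 6 compares them with earlier work, and Section 7 concludes.

## 2 THE $\mathcal C$-BOUND AND THE AMBIGUITY OF A VOTE

Let $S$ consist of $m$ examples drawn *i.i.d.* from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. We write $\mathbf E_D$ and $\mathbf E_S$ for true and empirical means, and $\overline{\mathbf E}\triangleq\frac12(\mathbf E_D+\mathbf E_S)$. Let $\mathcal H$ be a set of voters $h:\mathcal X\to\mathbb R$, with $(h,x)\mapsto h(x)$ measurable, and let $P$ be a prior on $\mathcal H$.

A posterior $Q$ defines the vote $B_Q(x)\triangleq\operatorname{sgn}\mathbf E_{h\sim Q}h(x)$, with $\operatorname{sgn}0=-1$. Its risk is $R_D(B_Q)\triangleq\Pr_D(B_Q(x)\ne y)$. The letter $c$ denotes positive universal constants, and $a\lesssim b$ means $a\le cb$.

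**Definition 1.** *The margin of $Q$ is $M_Q(x,y)\triangleq y\,\mathbf E_{h\sim Q}h(x)$. With $\mu_1\triangleq\mathbf E_SM_Q$ and $\mu_2\triangleq\mathbf E_SM_Q^2$, the empirical $\mathcal C$-bound and the scale of $Q$ are*
$$\hat C\triangleq1-\frac{\mu_1^2}{\mu_2},\qquad t\triangleq\frac{\mu_1}{\mu_2}.$$
*We call $Q$ admissible if $\mu_1>0$, $\mathrm{KL}(Q\|P)<\infty$, and $\mathbf E_{h\sim Q}h(x)^2<\infty$ for each $x$.*

The $\mathcal C$-bound comes from the inequality $\mathbf 1\{M_Q\le0\}\le(1-\tau M_Q)^2$, optimized over $\tau>0$. This is the parametric form used by Wu et al. [2021]. On the sample,
$$\mathbf E_S(1-\tau M_Q)^2=\hat C+(1-\tau/t)^2(1-\hat C).\tag{1}$$

**Theorem 1** (Roy et al. [2016], Theorem 2). *If all voters take values in $[-1,1]$, then with probability at least $1-\delta$, for every $Q$,*
$$R_D(B_Q)\le1-\frac{\max(0,\mu_1-\epsilon_1)^2}{\min(1,\mu_2+\epsilon_2)},\qquad \epsilon_i\triangleq\sqrt{\tfrac2m\Big[i\,\mathrm{KL}(Q\|P)+\ln\tfrac{4\sqrt m}\delta\Big]}.$$

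To first order, this exceeds $\hat C$ by $2t\epsilon_1+t^2\epsilon_2$. Weak voters correspond to large $t$. We replace the range of the voters by their variance, which Krogh and Vedelsby [1995] call the ambiguity.

**Definition 2.** *The scaled ambiguity of $Q$ is $X_Q(x)\triangleq t^2\operatorname{Var}_{h\sim Q}h(x)$, and $\nu_Q$ is its law under $\overline{\mathbf E}$. For a law $\nu$ on $[0,\infty)$ and $\varepsilon>0$, let*
$$r(\nu,\varepsilon)\triangleq\inf_{k,b\ge1}\Big\{\varepsilon kb+\mathop{\mathbf E}_{X\sim\nu}\min(1,X/b)^k\Big\}.$$

The first term is the cost of polling about $k$ groups of about $b$ voters. The second bounds the probability that the median of the group averages misses the margin.

## 3 GENERALIZATION GUARANTEES

Throughout, let
$$K\triangleq1+\mathrm{KL}(Q\|P),\qquad L\triangleq\ln\frac{2m(1+|\ln t|)}{\delta}.$$
Our first theorem assumes nothing about the tails of the margin or of the ambiguity under $D$.

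**Theorem 2.** *For any $D$, $\mathcal H$, $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every admissible $Q$ satisfies*
$$R_D(B_Q)\le\hat C+c\Big(\sqrt{\hat C\,r}+r\Big),\qquad r\triangleq r\Big(\nu_Q,\frac Km\Big)+\frac Lm .$$

For example, let $A\ge1$ and $\ell\triangleq\ln\frac1{\varepsilon A}\ge1$. Definition 2 gives the following rates.

| Law of $X$ | Choice of $(k,b)$ | $r(\nu,\varepsilon)\lesssim$ |
|---|---|---|
| $X\le A$ | $(\ell,\ eA)$ | $\varepsilon A\,\ell$ |
| exponential with mean $A$ | $(\ell,\ eA\ell)$ | $\varepsilon A\,\ell^2$ |
| $\Pr(X>As)\le s^{-q}$, $q>0$ | $(q+1,\ A(\varepsilon A)^{-1/(q+1)})$ | $(q+1)(\varepsilon A)^{q/(q+1)}$ |

Under a moment condition, the term $\sqrt{\hat Cr}$ can be reduced.

**Theorem 3.** *For $q>0$, let $A_q\triangleq\max\{1,(\overline{\mathbf E}X_Q^q)^{1/q}\}$ and $\kappa\triangleq A_qK/m$. With probability at least $1-\delta$, the following hold for every admissible $Q$ and every $q$ with $A_q<\infty$.*

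*(a) If $q>1$, then, with $c_q=c\,(q/(q-1))^3$,*
$$R_D(B_Q)\le\hat C+c_q\bigg(\sqrt{q\kappa\,\hat C^{\,1-1/q}}+(q\kappa)^{\frac q{q+1}}+\sqrt{\frac{\hat CL}m}+\frac Lm\bigg).$$

*(b) If $q<1$, then, with $c_q$ depending only on $q$,*
$$R_D(B_Q)\le\hat C+c_q\Big(\kappa^{\frac q{q+1}}+\sqrt{L/m}\Big).$$
*For $q=1$, this holds with $\sqrt\kappa\,\ln(e+1/\kappa)$ in place of $\kappa^{q/(q+1)}$.*

The constant in (a) is universal for $q\ge2$, so we can let $q$ grow.

**Corollary 4.** *With probability at least $1-\delta$, every admissible $Q$ with $\operatorname{Var}_{h\sim Q}h(x)\le1$ for all $x$ and $\kappa_0\triangleq\max(1,t^2)K/m\le1$ satisfies*
$$R_D(B_Q)\le\hat C+c\bigg(\sqrt{\kappa_0\,\hat C\ln\frac e{\hat C}}+\kappa_0\ln\frac e{\kappa_0}+\sqrt{\frac{\hat CL}m}+\frac Lm\bigg).$$

The three results are proved in Section 4.

Corollary 4 covers the setting of Theorem 1. For $t\ge1$, it replaces the correction $t^2\sqrt{K/m}$ by one of order at most $t\sqrt{K/m}$. The new correction falls to $t^2K/m$, up to a logarithm, as $\hat C\to0$.

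The results also cover linear functions $x\mapsto\langle\mathbf v,\boldsymbol\phi(x)\rangle$ with $P=\mathcal N(\mathbf 0,\mathbf I)$. A mixture $\sum_iq_i\mathcal N(\mathbf w_i,\mathbf I)$ has the same margin as $Q=\mathcal N(\mathbf w,\mathbf I)$ with $\mathbf w=\sum_iq_i\mathbf w_i$. For this $Q$, we have $\mathrm{KL}(Q\|P)=\|\mathbf w\|^2/2$ and $X_Q(x)=t^2\|\boldsymbol\phi(x)\|^2$. Corollary 4 thus applies to normalized kernels, and Theorem 2 to arbitrary ones.

The bound of Theorem 2 can be computed without further labels. Suppose that $v(x)=\operatorname{Var}_{h\sim Q}h(x)$ is independent of a sample $S'$ of $m$ inputs. The relative deviation inequality for half-lines [Anthony and Shawe-Taylor, 1993] gives, with probability at least $1-\delta$,
$$\Pr\nolimits_D(v>s)\le2\Pr\nolimits_{S'}(v>s)+c\ln(2m/\delta)/m\quad\text{for all }s.$$
Integrating over $s$ lets us replace $D$ by $S'$ in $\nu_Q$. For linear functions, $v$ is fixed in advance and one may take $S'=S$.

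Neither half of $\overline{\mathbf E}$ can be dropped in general. Let $y=1$, let $x$ be uniform on $\{1,\dots,m^3\}$, and let $P$ be uniform on voters $h_1,\dots,h_{m^3}$.

- If $h_i(x)=1-m^3\mathbf 1\{x=i\}$ and $Q$ is uniform on the unseen indices, the ambiguity vanishes on $S$.
- If $h_i(x)=m\mathbf 1\{x=i\}$ and $Q$ is uniform on the seen indices, the ambiguity vanishes outside $S$.

In both cases, with probability tending to one, $\hat C=0$, $\mathrm{KL}(Q\|P)\le2\ln m$, and the risk is at least $1-m^{-2}$.

## 4 POLLING THE VOTERS

A *statistic of $n$ voters* is a measurable function $Y(h_1,\dots,h_n;x,y)$ that depends on neither $S$ nor $Q$. We write $\langle Y\rangle$ for its mean under $Q^n$, which is a function of $(x,y)$.

Let $\mathcal T\triangleq\{e^{i/m}:i\in\mathbb Z\}$. Given an admissible $Q$, let $\tau$ be the largest element of $\mathcal T$ with $\tau\le t$, and put $f\triangleq\tau M_Q$. Then, by (1),
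$$R_D(B_Q)\le\Pr\nolimits_D(f\le0),\qquad\mathbf E_S(1-f)^2\le\hat C+m^{-2}.\tag2$$
For $h\sim Q$, the *scaled vote* $\tau yh(x)$ has mean $f$ and variance at most $X_Q$.

The first lemma is a PAC-Bayesian inequality with truncation, in the spirit of Catoni and Giulini [2017].

**Lemma 5.** *For each element of $\mathcal T$ and all integers $k,b,j\ge0$, let there be at most one statistic $Y$, of $n\ge\max(1,k,b,j)$ voters. With probability at least $1-\delta/3$, the following holds for every admissible $Q$, every statistic indexed by its $\tau$, and every measurable set $\Gamma$ of examples. Put*
$$\Delta_n\triangleq\frac{nK+L}m+\overline{\mathbf E}\mathbf 1_{\Gamma^c},\qquad V\triangleq\overline{\mathbf E}\big[\mathbf 1_\Gamma\langle Y^2\rangle\big].$$
*If $V<\infty$, then*
$$\min\Big\{1,\ (\mathbf E_D-\mathbf E_S)\big[\mathbf 1_\Gamma\langle Y\rangle\big]\Big\}\lesssim\sqrt{\Delta_nV}+2^{-n}\Delta_n.\tag3$$
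*If $0\le Y\le1$, then also*
$$\mathbf E_D\langle Y\rangle\lesssim\mathbf E_S\langle Y\rangle+(nK+L)/m.\tag4$$

*Proof.* Fix $Y$ and $\lambda>0$, and let $T$ be $\lambda Y$ clipped to $[-1,1]$. Since $e^{-T}\le1-T+T^2$, for fixed voters the variable $\exp(m[\mathbf E_DT-\mathbf E_DT^2-\mathbf E_ST])$ has mean at most one. We integrate it under $P^n$, then apply Markov's inequality and the change of measure $\mathbf E_{Q^n}F\le n\,\mathrm{KL}(Q\|P)+\ln\mathbf E_{P^n}e^F$. With probability at least $1-\delta'$, for all $Q$,
$$(\mathbf E_D-\mathbf E_S)\langle T\rangle\le\mathbf E_D\langle T^2\rangle+\frac{n\,\mathrm{KL}(Q\|P)+\ln(1/\delta')}m.\tag5$$
Take a union bound over all indices and all powers of two $\lambda\ge1/(2m)$, with
$$\delta'=\frac\delta3\cdot\frac1{3m(1+|\ln\tau|)^2}\cdot2^{-(k+b+j+3)}\cdot\frac1{4m\lambda}.$$
Each of the last three factors sums to at most one. For $\lambda\le2^n$ we have $\ln(1/\delta')\lesssim L+n$. The choice $\lambda=1/2$ gives (4).

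On $\Gamma$, use $|T-\lambda Y|\le\lambda^2Y^2$ and $T^2\le\lambda^2Y^2$. Outside $\Gamma$, use $|T|\le1$. Then (5) gives
$$(\mathbf E_D-\mathbf E_S)\big[\mathbf 1_\Gamma\langle Y\rangle\big]\lesssim\Delta_n/\lambda+\lambda V.$$
If $\sqrt{\Delta_n/V}<1/m$, then $\sqrt{\Delta_nV}>m\Delta_n\ge1$ and (3) is trivial. Otherwise, take the largest power of two $\lambda\le\min\{\sqrt{\Delta_n/V},2^n\}$. $\square$

We apply the lemma to three families of statistics and work on the intersection of the three events. The minimum with $1$ in (3) is harmless, since $R_D(B_Q)\le1$.

For an *anchor* $a\in\mathbb R$, define the affine function
$$\psi_a(s)\triangleq\begin{cases}1&\text{if }a<-1/4,\\1-2s&\text{if }|a|\le1/4,\\0&\text{if }a>1/4.\end{cases}$$
Checking the three cases shows that $|\psi_a(s)|\le\frac32+2|s-a|$ for all $s$, and that
$$|s-a|\le\tfrac14\quad\Longrightarrow\quad\mathbf 1\{s\le0\}\le\psi_a(s)\le(1-s)^2.\tag6$$

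We obtain anchors from polls of increasing size. Fix integers $k\ge2$ and $b\ge1$, and let $\alpha_j\triangleq\frac1{16(j+1)^2}$ for $j\ge0$. The poll $p_j$ is the median of $2k-1$ independent averages, each of $4\cdot2^jb/\alpha_j^2$ fresh scaled votes.

The anchor moves only when a new poll clearly contradicts it. Let $\rho_0\triangleq0$ and $\rho_j\triangleq\rho_{j-1}+\alpha_{j-1}+\alpha_j$, and define
$$a_0\triangleq p_0,\qquad a_j\triangleq\begin{cases}a_{j-1}&\text{if }|p_j-a_{j-1}|\le\rho_j,\\p_j&\text{otherwise.}\end{cases}$$
Let $g_j$ be the average of $2^jb$ further scaled votes. Our statistics are
$$Y_0\triangleq\psi_{a_0}(g_0),\qquad Y_j\triangleq\psi_{a_j}(g_j)-\psi_{a_{j-1}}(g_j),\qquad I\triangleq\mathbf 1\{p_0\le1/4\}.$$
The number $n_j$ of voters used by $Y_j$ satisfies $kb2^j\le n_j\lesssim kb(j+1)^42^j$.

**Lemma 6.** *Let $w_j\triangleq X_Q/(2^jb)$ and $e_j\triangleq\min(w_j,w_j^k)$. At every example, and for every $J\ge0$,*
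$$\mathbf 1\{f\le0\}-8e_J\le\sum_{j=0}^J\langle Y_j\rangle\le(1-f)^2+8e_J.\tag7$$
*Moreover,*
$$\langle Y_j^2\rangle\lesssim e_{j-1}\ \ (j\ge1),\qquad\langle Y_0^2\rangle\lesssim\langle I\rangle+e_0,\qquad\langle I\rangle\le4(1-f)^2+2e_0.\tag8$$

*Proof.* If the median is farther than a given distance from $f$, so are at least $k$ of the averages. Chebyshev's inequality and $\binom{2k-1}k\le4^k$ therefore give
$$\Pr\big((p_j-f)^2>s\alpha_j^2\big)\le(w_j/s)^k\qquad(s>0).$$
Let $E_j\triangleq\{|p_j-f|>\alpha_j\}$ and $U_j\triangleq\mathbf 1_{E_j}(p_j-f)^2/\alpha_j^2$, so that $U_j\ge\mathbf 1_{E_j}$. As $k\ge2$,
$$\Pr(E_j)\le\langle U_j\rangle\le\int_0^\infty\min\Big\{1,\Big(\frac{w_j}{\max(s,1)}\Big)^k\Big\}\,ds\le2e_j.\tag9$$

By construction, $|a_j-p_j|\le\rho_j$, and $\rho_j+\alpha_j\le2\sum_i\alpha_i<1/4$. Hence $|a_j-f|\le\frac14+\alpha_j\sqrt{U_j}$, and for all $s$,
$$|\psi_{a_j}(s)|\le2+2|s-f|+\sqrt{U_j}.\tag{10}$$

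Each $\psi_a$ is affine, and $g_j$ has mean $f$ and is independent of the anchors. So the sum in (7) telescopes to $\langle\psi_{a_J}(f)\rangle$. Outside $E_J$, (6) applies. On $E_J$, (10) gives $|\psi_{a_J}(f)|\le3U_J$. In both cases,
$$\mathbf 1\{f\le0\}-4U_J\le\psi_{a_J}(f)\le(1-f)^2+4U_J,$$
and (7) follows from (9).

Outside $E_{j-1}\cup E_j$, we have $|p_j-a_{j-1}|\le\alpha_j+\alpha_{j-1}+\rho_{j-1}=\rho_j$. The anchor then stays in place and $Y_j=0$. By (10), independence and $\langle(g_j-f)^2\rangle\le w_j$,
$$\langle Y_j^2\rangle\lesssim\Pr(E_{j-1}\cup E_j)(1+w_j)+\langle U_{j-1}\rangle+\langle U_j\rangle.$$
If $w_j\le1$, bound the probability by (9). If $w_j>1$, use $1+w_j\le2e_j$. As $e_j\le e_{j-1}$, this proves the first part of (8). The second part is proved in the same way, since $Y_0=0$ when $I=0$. The third follows from $I\le\mathbf 1\{f\le1/2\}+\mathbf 1_{E_0}$. $\square$

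**Proposition 7.** *On the events of Lemma 5, the following holds for all admissible $Q$, all integers $k\ge2$, $b\ge1$, $J\ge0$, and all measurable $\Gamma$. With $\Phi_j\triangleq\overline{\mathbf E}[\mathbf 1_\Gamma e_j]$ and $\Delta\triangleq(kbK+L)/m+\overline{\mathbf E}\mathbf 1_{\Gamma^c}$,*
$$R_D(B_Q)-\hat C\lesssim\Phi_J+\Delta+\sqrt\Delta\,\bigg(\sqrt{\hat C}+\sum_{j=0}^J(j+1)^22^{j/2}\sqrt{\Phi_j}\bigg).$$

*Proof.* We may assume $\Phi_0<\infty$. By (2) and (7),
$$R_D(B_Q)\le\hat C+m^{-2}+\Pr\nolimits_D(\Gamma^c)+16\Phi_J+\sum_{j=0}^J(\mathbf E_D-\mathbf E_S)\big[\mathbf 1_\Gamma\langle Y_j\rangle\big].$$
Apply (3) to each term of the sum, noting that $\Delta_{n_j}\lesssim(j+1)^42^j\Delta$. The remainders $2^{-n_j}\Delta_{n_j}$ sum to $O(\Delta)$. For $j\ge1$, (8) gives $V\lesssim\Phi_{j-1}$. For $j=0$, (8) gives $\mathbf E_S\langle I\rangle\lesssim\hat C+\Phi_0+\Delta$. By (4), the same bound holds for $\mathbf E_D\langle I\rangle$, so $V\lesssim\hat C+\Phi_0+\Delta$. Summing proves the claim. $\square$

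*Proof of Theorem 2.* Replacing $k$ by $\lceil k\rceil+1$ and $b$ by $\lceil b\rceil$ increases the objective in Definition 2 by a factor of at most six. So it suffices to consider integers $k\ge2$ and $b\ge1$. Apply Proposition 7 with $J=0$ and $\Gamma=\{X_Q\le b\}$. Then
$$\Delta+\Phi_0=\frac{kbK+L}m+\overline{\mathbf E}\min(1,X_Q/b)^k,$$
and the excess is $O\big(\sqrt{\hat C(\Delta+\Phi_0)}+\Delta+\Phi_0\big)$. Take the infimum over $k$ and $b$. $\square$

*Proof of Theorem 3.* (a) Let $u\in(0,1]$ with $u\ge\hat C$. Take $k=\lceil q\rceil$ and $b=\lceil A_qu^{-1/q}\rceil$, and let $\Gamma$ be the whole space. Since $e_j\le w_j^q$, we have $\Phi_j\le u2^{-jq}$. Also,
$$\sum_{j\ge0}(j+1)^22^{-j(q-1)/2}\lesssim\Big(\frac q{q-1}\Big)^3.$$
Letting $J\to\infty$ in Proposition 7 gives
$$R_D(B_Q)\le\hat C+c_q\big(\sqrt{ud}+d\big),\qquad d\triangleq q\kappa u^{-1/q}+L/m.\tag{11}$$
Put $s=(q\kappa)^{q/(q+1)}$. The claim is trivial if $s>1$. Otherwise, take $u=\max(\hat C,s)$, so that $d\le s+L/m$. If $u=\hat C$, (11) gives the claim directly. If $u=s$, use $\sqrt{ud}\le u+d$.

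(b) We may assume $\kappa\le1$ and $L\le m$. Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. The function $\varphi(s)\triangleq\chi((1-s)^2)$ and its first two derivatives are bounded, and $\mathbf 1\{s\le0\}\le\varphi(s)\le(1-s)^2$.

Our third family of statistics consists of $\varphi(g_0)$ and $\varphi(g_j)-\varphi(g_{j-1})$ for $j\ge1$. Take $b=\lceil A_q\rceil$. By Taylor's formula, both $|\langle\varphi(g_j)\rangle-\varphi(f)|$ and $\langle(\varphi(g_j)-\varphi(f))^2\rangle$ are $O(\min(1,w_j))$. For $q\le1$, we have $\overline{\mathbf E}\min(1,w_j)\le2^{-jq}$. Telescoping, and using (2) and (3) with $\Gamma$ the whole space, we get
$$R_D(B_Q)-\hat C\lesssim2^{-Jq}+\kappa+\frac Lm+\sum_{j=0}^J2^{-jq/2}\sqrt{2^j\kappa+L/m}.$$
Choose the least $J$ with $2^J\ge\kappa^{-1/(q+1)}$. The sum $\sum_{j\le J}2^{j(1-q)/2}\sqrt\kappa$ is at most $c_q\kappa^{q/(q+1)}$ for $q<1$, and equals $(J+1)\sqrt\kappa$ for $q=1$. The terms in $L$ form a convergent geometric series. $\square$

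*Proof of Corollary 4.* Use (11) with $u=\max(\hat C,\kappa_0)$ and $q=2+\ln(1/u)$. Then $c_q\lesssim1$, $\kappa\le\kappa_0$ and $u^{-1/q}\le e$, so $d\lesssim\kappa_0\ln(e/u)+L/m$. Conclude by the same two cases as in (a). $\square$

## 5 MATCHING LOWER BOUNDS

For a law $\nu$ on $[0,\infty)$, define the poll size at level $u$ by
$$N_\nu(u)\triangleq\inf\Big\{kb:\ k,b\ge1,\ \mathop{\mathbf E}_{X\sim\nu}\min(1,X/b)^k\le u\Big\}.$$

**Theorem 8.** *Fix $\nu$, $t>0$, $\varepsilon>0$, $C\in[0,1/2]$, and $u\in(0,1]$ with $u\le\max\{C,\varepsilon N_\nu(u)\}$. For all large $m$, there are $D$, a finite $\mathcal H$, a prior $P$ and a sample-dependent posterior $Q$ such that $\hat C\to C$ in probability and, with probability tending to one:*

1. *$Q$ has scale $t$, and $\mathrm{KL}(Q\|P)\le\varepsilon m$;*
2. *$X_Q$ is stochastically dominated by $\nu$, both under $D$ and on $S$;*
3. *$R_D(B_Q)\ge C+c\min\big\{u,\sqrt{\varepsilon uN_\nu(u)}\big\}$.*

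*Proof.* As in Grønlund et al. [2019], the vote will err on the inputs that the sample under-represents. Here it does so by making rare, large outputs more frequent.

*Step 1: two quantiles of $\nu$.* Let $\nu^*(w)\triangleq\inf\{s\ge0:\nu((s,\infty))\le w\}$. This function is nonincreasing, and $\nu^*(W)\sim\nu$ for $W$ uniform on $(0,1)$. Put $b\triangleq1+\nu^*(u/2)/2$. For $w\in[u/2,1]$, define
$$\ell(w)\triangleq32+\ln\frac{2w}u,\qquad\gamma(w)\triangleq\min\Big\{\ell(w),\ \ln\frac{8b}{\nu^*(w)}\Big\}.$$
As $\nu^*(w)\le2b$, we have $\gamma(w)\ge1$. Let $k\triangleq2\sup_w\ell(w)/\gamma(w)$, which lies in $[2,\infty)$. Then $(\nu^*(w)/8b)^k\le e^{-2\ell(w)}\le(u/2w)^2$, and so
$$\mathop{\mathbf E}_{X\sim\nu}\min(1,X/8b)^k\le\frac u2+\int_{u/2}^1\Big(\frac u{2w}\Big)^2dw\le u.$$
Hence $N_\nu(u)\le8kb$. Fix $w$ with $\ell(w)/\gamma(w)\ge k/4$, and write $\ell=\ell(w)$, $\gamma=\gamma(w)$, $p\triangleq e^{-\ell}$ and $\zeta\triangleq3\gamma/b$. Then
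$$N_\nu(u)\le96\,\ell/\zeta.\tag{12}$$

*Step 2: the voters.* Set
$$a\triangleq\frac{pw}4=\frac{e^{-32}u}8,\qquad\lambda\triangleq\max\Big\{\ell,\frac{a\zeta}\varepsilon\Big\},\qquad n\triangleq\Big\lfloor\frac{mw}{4\lambda}\Big\rfloor.$$
All labels are $+1$. The input space consists of $n$ *cells*, each of mass $w/(4n)$, and of two further points $x_0,x_1$ whose masses are chosen in Step 4.

Let $\eta_1\triangleq1/b$ and $\eta_0\triangleq\nu^*(w)/(8b^2)$, so that $\eta_0\le\eta_1/4$. Voters are indexed by $\xi\in\{0,1\}^n$:
$$h_\xi(\text{cell }i)\triangleq\frac{\eta_1-\xi_i}{t(\eta_1-\eta_0)},\qquad h_\xi(x_0)\triangleq0,\qquad h_\xi(x_1)\triangleq\frac1t.$$
Under $P$, the $\xi_i$ are independent with mean $\pi\triangleq\eta_0+p\eta_1\le\eta_1/2$. Call *active* the $\lfloor pn\rfloor$ cells that occur least often in $S$, with ties broken by index. Under $Q$, the $\xi_i$ are independent, with mean $\eta_1$ on active cells and $\eta_0$ on the others.

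The margin is $0$ at $x_0$ and on active cells, and $1/t$ elsewhere. Therefore $Q$ has scale $t$ as soon as $x_1$ is sampled. The quantities $\hat C$ and $R_D(B_Q)$ are the empirical and true masses of the set where the margin is zero.

The Bernoulli divergences satisfy
$$\mathrm{kl}(\eta_1\|\pi)\le\eta_1\ln\frac{\eta_1}\pi\le\frac\gamma b,\qquad\mathrm{kl}(\eta_0\|\pi)\le\frac{\pi-\eta_0}{1-\pi}\le\frac{2p}b.$$
Thus $\mathrm{KL}(Q\|P)\le pn\zeta\le ma\zeta/\lambda\le\varepsilon m$.

*Step 3: the active cells are under-represented.* Let $Z\sim\mathrm{Poisson}(\lambda)$. For each integer $s$, the fraction of cells seen exactly $s$ times converges in probability to $\Pr(Z=s)$. Indeed, its mean converges to this value, and changing one example changes it by at most $2/n$.

Put $\theta\triangleq\frac12\sqrt{\ell/\lambda}$ and $E\triangleq[0,\lambda(1-\theta/2)]$. By Chebyshev's inequality, the law $\mathrm{Poisson}(\lambda(1-\theta))$ gives $E$ probability at least $1-16/\ell\ge1/2$. Its divergence from the law of $Z$ is at most $\lambda\theta^2=\ell/4$. By data processing,
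$$\tfrac12\ln\frac1{\Pr(Z\in E)}-\ln2\le\frac\ell4,$$
and hence $\Pr(Z\in E)>p$. It follows that the true mass of the active cells tends to $a$, while their empirical mass converges in probability to a constant $a'\le a(1-\theta/2)$.

*Step 4: conclusion.* If $u\le\varepsilon N_\nu(u)$, then (12) gives $a\zeta/\varepsilon\le96a\ell/u\le\ell$. In that case $\lambda=\ell$, so $\Pr(Z=0)=p$ and $a'=0$. Otherwise, $a'\le u\le C$. We may therefore give $x_0$ the mass $C-a'$, and $x_1$ the remaining mass, which is at least $1/4$. Then $\hat C\to C$ and $R_D(B_Q)\to C+a-a'$. By (12),
$$a-a'\ge\frac a4\sqrt{\frac\ell\lambda}\ge\frac14\min\Big\{a,\sqrt{a\varepsilon N_\nu(u)/96}\Big\},$$
which proves item 3.

Finally, $X_Q\le\frac{16}9(b-1)\le\nu^*(u/2)$ on active cells, $X_Q\le\frac{16}9b^2\eta_0\le\nu^*(w)$ on the other cells, and $X_Q=0$ at $x_0$ and $x_1$. The active cells have mass below $u/2$, and all cells together have mass below $w$. This holds under $D$, and on $S$ with probability tending to one. Item 2 follows. $\square$

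**Optimality of Theorem 2.** Take $u=\frac13\min\{1,r(\nu,\varepsilon)\}$. Then $\varepsilon N_\nu(u)\ge r(\nu,\varepsilon)-u\ge u$, so the risk in Theorem 8 is at least $C+cu$. Conversely, $r(\cdot,\varepsilon)$ is monotone under stochastic domination, so Theorem 2 bounds the risk of all posteriors that satisfy items 1 and 2. Hence, for every law $\nu$ and every $C\le1/2$, their worst-case risk as $m\to\infty$ is
$$\Theta\big(C+\min\{1,r(\nu,\varepsilon)\}\big),$$
with universal constants.

**Optimality of Theorem 3.** Fix $q>0$, $A\ge1$ and $u\le e^{-q}$. Let $\nu$ put mass $e^qu$ on $s\triangleq Au^{-1/q}/e$ and the rest on $0$, so that its $q$-th moment is $A^q$. Any pair allowed in $N_\nu(u)$ has $k\ln(b/s)\ge q$. Since $z/\ln z\ge e$ for $z>1$,
$$N_\nu(u)\ge eqs=qAu^{-1/q}.$$
Let $\kappa=A\varepsilon$, and suppose that $C$ and $(q\kappa)^{q/(q+1)}$ are at most $e^{-q}$. The choice $u=(q\kappa)^{q/(q+1)}$ gives an excess of at least $c(q\kappa)^{q/(q+1)}$. If $C$ is larger than this $u$, the choice $u=C$ gives an excess of at least $c\sqrt{q\kappa\,C^{1-1/q}}$. The terms in $\kappa$ are thus optimal for each $q\ne1$. For $q\ge2$, so is their dependence on $q$.

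## 6 RELATIONS WITH OTHER APPROACHES

Sharper empirical second-order bounds than Theorem 1 were given by Germain et al. [2015], Masegosa et al. [2020], Viallard et al. [2021], Wu et al. [2021], and Wu and Seldin [2022]. They estimate bounded losses of single voters and of pairs. For $\pm1$-valued voters and large $t$, the pair loss $(1-tyh(x))(1-tyh'(x))$ has variance of order $t^4$. Estimating it leads to a correction of order $t^2\sqrt{\mathrm{KL}/m}$, however small $\hat C$ is. These bounds have small explicit constants, whereas our improvement concerns rates and scope.

Margin bounds are the closest results with fast rates. Sampling voters from $Q$ is the idea of Schapire et al. [1998], combined with PAC-Bayesian theory by Langford et al. [2001]. Larsen and Schalburg [2025] prove a tight margin bound for finite sets of binary voters, and Høgsgaard [2026] treats classes of finite VC dimension. For finite binary $\mathcal H$, the former result and Markov's inequality already give the shape of Corollary 4, with $\ln|\mathcal H|$ in place of $K$ and a constant larger than one in front of $\hat C$. Our main contribution is Theorems 2, 3 and 8, where the voters have no bounded range and the rate depends on the law of the ambiguity.

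Rademacher methods [Koltchinskii and Panchenko, 2002, Meir and Zhang, 2003], applied to a ramp lying below $(1-tM_Q)^2$, give a correction of order $t\sqrt{K/m}$ for bounded voters. Meir and Zhang also treat unbounded functions under moment conditions. These corrections do not decrease with $\hat C$. At $\hat C=0$, Theorem 3 is polynomially faster in $m$ for every $q>1$.

Our polls are the median-of-means estimators of Nemirovsky and Yudin [1983]. Telescoping over estimates of increasing accuracy is familiar from chaining, including its PAC-Bayesian form [Audibert and Bousquet, 2007], and from multilevel Monte Carlo [Giles, 2008]. We combine these tools with the affine bound (6) and an anchor that rarely moves. As a result, a larger poll is paid for only on the inputs where a poll has failed.

## 7 CONCLUSION

We have extended the PAC-Bayesian $\mathcal C$-bound to unbounded voters, with fast rates and with constant one in front of the empirical $\mathcal C$-bound. The resulting risk bound is optimal up to a universal factor for every law of the ambiguity. The excess over $\hat C$ is optimal under every moment condition of order $q\ne1$.

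Our argument leaves a logarithmic gap at $q=1$, and it does not determine the exact order of the excess for an arbitrary law. Its constants are also large. Reducing them would make the bound usable as an objective for column generation.

## References

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16, 2015.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *NeurIPS*, 2019.

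M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In *NIPS 7*, 1995.

A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS*, 2006.

J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In *ICML*, 2001.

K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

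R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J.-F. Roy, M. Marchand, and F. Laviolette. A column generation bound minimization approach with PAC-Bayesian generalization guarantees. In *AISTATS*, 2016.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

P. Viallard, P. Germain, A. Habrard, and E. Morvant. Self-bounding majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian C-bound. In *ECML PKDD*, 2021.

Y.-S. Wu, A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *NeurIPS*, 2021.

Y.-S. Wu and Y. Seldin. Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. In *NeurIPS*, 2022.
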